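\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\floatstyle{boxed}
\newfloat{procedure}{thp}{lop}
\floatname{procedure}{Procedure}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Semiparametric inference for impulse response functions with persistent confounders: a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when nonparametric adjustment for a persistent confounder is compatible with $\sqrt T$ inference on an impulse response. The treatment is binary, the horizon is fixed, and the response is averaged over the realized states. We assume sequential exogeneity, overlap, light tails and smooth conditional densities for the $p$ confounders. One confounder is a first-order autoregression with nondegenerate martingale difference innovations, which may react to past treatments and outcomes. The others are bounded. Let $s$ be the sum of the H\"older exponents of the propensity score and the outcome regression. When autoregressive roots up to $1-T^{-\gamma}$ are allowed, $0\le\gamma\le1$, an estimator uniformly equivalent to the doubly robust oracle exists if and only if $s>p/(2-\gamma)$. The case $\gamma=1$ includes the unit root, which therefore doubles the required smoothness. We construct an estimator that attains the threshold without knowing $\gamma$, and conservative confidence intervals of length $O_p(T^{-1/2})$ that are uniformly valid above it. With a Gaussian random walk confounder, no pair of learners satisfies the product rate condition of double/debiased machine learning uniformly over H\"older balls. With two such confounders, uniform $\sqrt T$-consistency is impossible at every finite smoothness.
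\end{abstract}

\noindent\textbf{JEL codes:} C14, C22, C32, C51

\section{Introduction}
The variables that confound a policy decision are often highly persistent. A central bank reacts to the level of interest rates, to inflation and to unemployment. Each of these moves slowly and responds in turn to earlier decisions. Linear local projections (Jord\`a, 2005) cope well with this situation. Montiel Olea and Plagborg-M\o ller (2021) show that, after lag augmentation, they give inference on the \emph{impulse response function} (IRF) that is uniformly valid over stationary and unit root data. The researcher does not have to decide how persistent the data are.

A recent literature removes the linear functional form. Ballinari and Wehrli (2024) carry \emph{double/debiased machine learning} (DML; Chernozhukov et al., 2018) over to the IRF of a discrete treatment. Gon\c calves et al.\ (2026) treat continuous shocks; see also Ciganovic et al.\ (2026) and Yu et al.\ (2026). The first two of these papers show that their estimator behaves like an oracle that knows the nuisance functions. Both require a mixing condition, and both require the product of the two nuisance estimation errors to be $o(T^{-1/2})$. Ballinari and Wehrli point out that persistent processes violate their assumptions. It is thus natural to ask whether robustness to persistence must be given up in exchange for robustness to functional form.

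This paper answers the question for H\"older nuisance functions, a binary treatment and a fixed horizon. The target is the IRF averaged over the realized states. We maintain sequential exogeneity, overlap, light tails and smooth conditional densities of the $p$ confounders. Let $s=s_e+s_\mu$ be the combined smoothness of the propensity score and the outcome regression. Suppose that one confounder is a first-order autoregression with nondegenerate martingale difference innovations and a root up to $1-T^{-\gamma}$, and that the others are bounded. For $\gamma=1$, every root in $[0,1]$ is allowed. We show that the oracle can be matched uniformly to first order \emph{if and only if}
\begin{equation}\label{eq:threshold}
s_e+s_\mu>\frac{p}{2-\gamma}.
\end{equation}
The threshold rises from $p/2$ under stationarity to $p$ at the unit root. Sufficiency holds when the law of motion is unknown and past treatments and outcomes feed back into the confounders. Necessity holds already for an exogenous Gaussian confounder with known law. If two confounders are independent Gaussian random walks, no finite smoothness permits uniform $\sqrt T$-consistency.

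The positive result cannot be obtained by weakening the mixing condition in existing proofs. A random walk spreads $T$ observations over about $\sqrt T$ unit intervals. We show that each nuisance function can then be learned only at a worst-case rate slower than $T^{-1/4}$, however large its H\"older exponent, so the product rate condition is unavailable. Moreover, the error contributed by a typical interval has to be $o(1)$, although the interval holds about $\sqrt T$ observations. One cannot count on these errors to cancel, because under feedback the shocks also decide when the process leaves an interval. Our estimator tracks the rougher nuisance function with an online gradient recursion that works at all resolutions at once. The recursion keeps cumulated residuals from growing with the number of visits. A crude estimate of the smoother nuisance function then removes what is left.

For \emph{i.i.d.}\ data, the threshold $s=p/2$ is due to Robins et al.\ (2008, 2009). Newey and Robins (2018) and McClean et al.\ (2024) study undersmoothed estimators under such minimal smoothness. Our lower bound adapts the mixture construction of Birg\'e and Massart (1995) and Robins et al.\ (2009) to a wandering design. That integrated regressors slow down nonparametric regression is well known (Karlsen et al., 2007; Wang and Phillips, 2009). The closest positive result is by Chen et al.\ (2012). They estimate a constant coefficient at the parametric rate in a partially linear model, with differentiable nuisance functions of a scalar null recurrent regressor that is independent of the errors. We allow feedback and heterogeneous effects, obtain uniformity in the root, and identify the exact smoothness requirement. The recursion is a kernel least mean squares algorithm (Dieuleveut and Bach, 2016). Expressing cumulated residuals through the last iterate is the device behind averaged stochastic approximation (Polyak and Juditsky, 1992), and evaluating scores at online fits follows van der Laan and Lendle (2014). The new technical step is a bound on linear functionals of the iterate when the design density changes with the history (Lemma~\ref{lem:local}).

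Section~\ref{sec:setup} defines the model and the target. Section~\ref{sec:estimation} constructs the estimator and gives its properties, and Section~\ref{sec:lower} contains the impossibility results. Section~\ref{sec:practice} comments on implementation, Section~\ref{sec:lp} compares the findings with those for linear local projections, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Notation and identification}\label{sec:setup}
\subsection{Notation}
Let $(X_t,D_t,Y_t)_{t\ge1}$ be adapted to a filtration $(\F_t)$ that is trivial for $t\le0$. The outcome $Y_t$ is real and the treatment $D_t$ is binary. The confounders $X_t$ take values in $\mathcal X=\mathbb R^r\times[0,1)^{p-r}$. The information available just before treatment is $\G_t=\F_{t-1}\vee\sigma(X_t)$, and $\G_0$ is trivial. We fix a horizon $h\in\mathbb N_0$, suppress it in the notation, and observe $(Y_{t+h},X_t,D_t)$ for $t=1,\dots,T$.

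For $a>0$, the H\"older norm $\norm{\cdot}_{C^a}$ controls the supremum of all derivatives up to order $k=\lceil a\rceil-1$ and the $(a-k)$-H\"older constants of those of order $k$. The quantities $p$, $r$, $h$, the exponents $s_e,s_\mu>0$, an integer $\ell\ge1$ and a constant $B\ge20+2p$ are fixed throughout. We put $s=s_e+s_\mu$. We write $\lesssim$ for an inequality that holds for large $T$, up to a constant that depends neither on $T$ nor on the law of the data. The law may change with $T$. Stochastic orders hold along every sequence of laws that satisfy the stated assumptions, and are in this sense uniform.

\begin{assumption}\label{ass:nuisance}
There are functions $e_0$ and $\mu_0$ such that the following holds for all $t$.
\begin{enumerate}
\item $\Pr(D_t=1\mid\G_t)=e_0(X_t)$ and $\E[Y_{t+h}\mid\G_t,D_t]=\mu_0(D_t,X_t)$.
\item $1/B\le e_0\le1-1/B$ and $\E[\exp(|Y_{t+h}|/B)\mid\G_t,D_t]\le2$.
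\item $\norm{e_0}_{C^{s_e}}\le B$ and $\norm{\mu_0(d,\cdot)}_{C^{s_\mu}}\le B$ for $d\in\{0,1\}$.
\end{enumerate}
\end{assumption}

The first part corresponds to the time invariance and sequential exogeneity conditions of Ballinari and Wehrli (2024). It does not restrict how future confounders depend on the current treatment and outcome.

\subsection{Identification}
An integrated confounder has no stationary distribution over which effects could be averaged. In the spirit of Bojinov and Shephard (2019), we therefore average over the states that occurred:
\begin{equation}\label{eq:target}
\theta_T=\frac1T\sum_{t=1}^T\tau(X_t),\qquad\tau(x)=\mu_0(1,x)-\mu_0(0,x).
\end{equation}
Suppose that $Y_{t+h}=Y_{t+h}(D_t)$ for potential outcomes that are independent of $D_t$ given $\G_t$. Then Assumption~\ref{ass:nuisance} gives $\tau(X_t)=\E[Y_{t+h}(1)-Y_{t+h}(0)\mid\G_t]$, so $\theta_T$ is an average causal effect (Rambachan and Shephard, 2021). If the response does not depend on the state, $\theta_T$ is the usual constant IRF. The results below do not use the causal interpretation.

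\section{Estimation}\label{sec:estimation}
We first introduce the oracle. We then construct a feasible estimator and bound its distance from the oracle in terms of how widely the confounders spread. Finally, we evaluate this bound for autoregressions and turn to inference.

\subsection{An oracle estimator}
With known nuisance functions, one would average the doubly robust score:
\begin{equation}\label{eq:oracle}
\tilde\theta=\frac1T\sum_{t=1}^T\{\tau(X_t)+\psi_t\},\qquad
\psi_t=\left(\frac{D_t}{e_0(X_t)}-\frac{1-D_t}{1-e_0(X_t)}\right)\{Y_{t+h}-\mu_0(D_t,X_t)\}.
\end{equation}
Under Assumption~\ref{ass:nuisance}, the $\psi_t$ have mean zero and bounded variance, and are uncorrelated beyond lag $h$. Hence $\tilde\theta-\theta_T=O_p(T^{-1/2})$ at any degree of persistence.

We call an estimator $\hat\theta$ \emph{oracle equivalent} over a class of laws if $\hat\theta-\tilde\theta=o_p(T^{-1/2})$ uniformly over that class. Such an estimator is uniformly $\sqrt T$-consistent for $\theta_T$. It also inherits any central limit theorem for $\tilde\theta$ around the population IRF $\E[\tau(X_t)]$, such as Theorem~2 of Ballinari and Wehrli (2024).

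\subsection{The estimator with a general confounder process}
Instead of mixing, we require that the confounders cannot be predicted very precisely $\ell$ periods ahead.

\begin{assumption}\label{ass:density}
For each $t\le T$ there is an $\F_{t-\ell}$-measurable union $\mathcal U_t\subseteq\mathcal X$ of half-open unit cubes of the integer grid such that the following holds.
\begin{enumerate}
\item $\Pr(X_t\notin\mathcal U_t)\le BT^{-2}$.
\item On $\mathcal U_t$, the law of $X_t$ given $\F_{t-\ell}$ has a positive density $q_t$, and $|\partial^kq_t|\le(\log T)^Bq_t$ for all multi-indices $k$ with $|k|\le2p$.
\end{enumerate}
\end{assumption}

The densities $q_t$ are unknown and may depend on the whole history. The set $\mathcal U_t$ only serves to discard far tails. For a conditionally Gaussian confounder whose variance is bounded and bounded away from zero, one takes the cubes within distance $\log T$ of the conditional mean.

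The two treatment arms are handled separately. Fix $d\in\{0,1\}$ and write
\[
A_t=1\{D_t=d\},\qquad\pi=de_0+(1-d)(1-e_0),\qquad\omega=1/\pi,\qquad\mu=\mu_0(d,\cdot).
\]
With the responses $U_t^\mu=A_tY_{t+h}$ and $U_t^\omega=1$, both nuisance functions solve the same kind of equation:
\begin{equation}\label{eq:moment}
\E[U_t^\mu-A_t\mu(X_t)\mid\G_t]=0,\qquad\E[U_t^\omega-A_t\omega(X_t)\mid\G_t]=0.
\end{equation}
Let $g$ be the rougher of the two and $f$ the other. That is, $(g,f)=(\omega,\mu)$ if $s_e\le s_\mu$, and $(g,f)=(\mu,\omega)$ otherwise. The corresponding responses are $U^g_t$ and $U^f_t$.

Partition $\mathcal X$ into half-open grid cubes of side $b=2^{-\lceil\sqrt{\log T}\rceil}$, called \emph{cells}. A \emph{group} consists of the dates $t\le T$ that have a given residue modulo $h+\ell$ and for which $X_t$ lies in a given cell. This spacing makes all earlier observations in the group of date $t$ known at time $t-\ell$.

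On $I=[0,1)^p$, let $P_j$ be the orthogonal projection in $L_2(I)$ onto the functions that are polynomials of degree at most $p-1$ on each half-open dyadic cube of side $2^{-j}$. Write $P_j(x,y)$ for its kernel and set
\begin{gather*}
K(x,y)=\sum_{j=0}^J2^{-jp}P_j(x,y),\qquad J=\lceil\log_2T\rceil,\qquad\eta=(\log T)^{-3},\\
n_0=\lceil T^{1/30}\rceil,\qquad j_1=\left\lfloor\frac{\log_2n_0}{4p}\right\rfloor,\qquad j_0=\left\lfloor\frac{j_1}{8p}\right\rfloor.
\end{gather*}
For $p=1$, $K(x,y)$ counts the dyadic intervals of level at most $J$ that contain both $x$ and $y$. The estimator is defined in Procedure~\ref{proc}.

\begin{procedure}[H]
\caption{Estimator for the IRF with persistent confounders}\label{proc}
\begin{enumerate}
\item For each arm $d$ and each nonempty group, rescale the cell to $I$ and number the observations $i=1,\dots,n$ in time order.
\begin{enumerate}
\item Starting from $\hat g_0=0$, compute
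\[
v_i=U_i^g-A_i\hat g_{i-1}(X_i),\qquad\hat g_i=\hat g_{i-1}+\eta\,v_iK(\cdot,X_i).
\]
\item If $n<n_0$, set $\hat f=0$. Otherwise set $\hat f=P_{j_0}\check f$. On each dyadic cube $C$ of side $2^{-j_1}$, the function $\check f$ equals
\[
\sum_{i\le n_0}1\{X_i\in C\}U_i^f\Big/\sum_{i\le n_0}1\{X_i\in C\}A_i,
\]
or zero if the denominator vanishes.
\item Give observation $i$ the score $U_i^f\hat g_{i-1}(X_i)+\hat f(X_i)v_i$.
\end{enumerate}
\item Average the scores over all $T$ dates. Let $\hat\theta$ be the average for $d=1$ minus the average for $d=0$.
\end{enumerate}
\end{procedure}

The score in step 1(c) is the usual $\hat\mu+A\hat\omega(Y-\hat\mu)$. What differs from DML is how the nuisance functions are fitted. Let $N_T$ be the number of nonempty groups, and $N_T^\circ$ the number of nonempty groups with fewer than $n_0$ observations.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:nuisance} and~\ref{ass:density} hold with $s>p/2$. There is $\kappa>0$, depending only on $(p,s_e,s_\mu)$, such that for every $\delta>0$
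\[
\hat\theta-\tilde\theta=o_p(T^{-1/2})+O_p(T^\delta a_T),\qquad
a_T=\begin{cases}(\E N_T/T)^{s/p}&\text{if }s\le p,\\[2pt]
(T^{-\kappa}\E N_T+\E N_T^\circ)/T&\text{if }s>p.\end{cases}
\]
\end{theorem}

Persistence enters only through the two counts, and no stationarity or mixing is assumed. At a unit root, $\E N_T$ is about $\sqrt T$. The factor $T^{-\kappa}$, which appears when $s>p$, is then what makes the remainder negligible.

\subsection{The estimator with one autoregressive confounder}
We index persistence by $\gamma\in[0,1]$, as in the literature on moderate deviations from a unit root (Phillips and Magdalinos, 2007).

\begin{assumption}\label{ass:ar}
We have $r=1$ and $X_t=(Z_t,W_t)$, where $Z_0=0$ and $Z_t=\rho Z_{t-1}+\zeta_t$. The following holds for all $t$.
\begin{enumerate}
\item $\rho\in[0,1]$ and $\min\{T,(1-\rho)^{-1}\}\le BT^\gamma$.
\item $\E[\zeta_t\mid\G_{t-1}]=0$ and $\E[\exp(\zeta_t^2/B)\mid\G_{t-1}]\le2$.
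\item Given $\G_{t-1}$, the law of $(\zeta_t,W_t)$ is at least $1/B$ times Lebesgue measure on $[-2,2]\times[0,1)^{p-1}$.
\end{enumerate}
\end{assumption}

Since $\G_{t-1}$ precedes the treatment at $t-1$, the innovation $\zeta_t$ may be correlated with the shocks to $D_{t-1}$ and $Y_{t-1}$. Let $\mathcal P_T(\gamma)$ be the class of laws that satisfy Assumptions~\ref{ass:nuisance}--\ref{ass:ar}. The class $\mathcal P_T(1)$ allows every $\rho\in[0,1]$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1]$.
\begin{enumerate}
\item If $s>p/(2-\gamma)$, the estimator of Procedure~\ref{proc} is oracle equivalent over $\mathcal P_T(\gamma)$.
\item If $s\le p/(2-\gamma)$, no estimator is oracle equivalent over $\mathcal P_T(\gamma)$.
\item If $s<p/(2-\gamma)$, no estimator is $\sqrt T$-consistent for $\theta_T$ uniformly over $\mathcal P_T(\gamma)$.
\end{enumerate}
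\end{theorem}

Procedure~\ref{proc} uses neither $\rho$ nor $\gamma$. It depends on $(s_e,s_\mu)$ only through which of the two is smaller.

\subsection{Variance estimation and inference}
Run step 1(a) for both nuisance functions in both arms. Let $\hat\omega_t$ and $\hat\mu_t$ be the resulting predictions $\hat g_{i-1}(X_i)$ at date $t$ for the arm $d=D_t$, with $\hat\omega_t$ truncated to $[0,\sqrt{\log T}]$. Define
\[
\hat\psi_t=(2D_t-1)\hat\omega_t(Y_{t+h}-\hat\mu_t),\qquad
\widehat V=\max\Big\{0,\ \frac1T\sum_{|t-t'|\le h}\hat\psi_t\hat\psi_{t'}\Big\}.
\]

\begin{theorem}\label{thm:inference}
Let Assumptions~\ref{ass:nuisance}--\ref{ass:ar} hold with $s>p/(2-\gamma)$, and fix $\alpha\in(0,1)$ and $c>0$. Then $\widehat V=O_p(1)$ and
\begin{equation}\label{eq:ci}
\liminf_{T\to\infty}\ \inf_{\mathcal P_T(\gamma)}\Pr\left(|\hat\theta-\theta_T|\le\sqrt{\frac{\widehat V+c}{T}\log\frac{\widehat V+c}{c\,\alpha^2}}\ \right)\ge1-\alpha.
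\end{equation}
Along any sequence of these laws for which $\widehat V$ converges in probability to a positive constant, $\sqrt T(\hat\theta-\theta_T)/\widehat V^{1/2}\overset{\mathrm d}{\to}\mathcal N(0,1)$.
\end{theorem}

If the variance of the score depends on an integrated confounder, its time average can remain random in the limit. The martingale central limit theorem then need not apply, even to the oracle. The conservative interval~\eqref{eq:ci}, which comes from the method of mixtures (de la Pe\~na et al., 2004), remains valid in that case.

\section{Limits to estimation}\label{sec:lower}
\subsection{Necessity of the threshold}
The lower bounds use exogenous confounders with a known law. Let $X_t=(Z_t,W_t)$ with
\[
Z_t=\sum_{j=0}^{t-1}\beta_j\zeta_{t-j},\qquad\beta_0=1,\quad|\beta_j|\le1.
\]
The $\zeta_t$ are \emph{i.i.d.}\ $\mathcal N(0,I_r)$. The $W_t$ are \emph{i.i.d.}\ uniform on $[0,1)^{p-r}$ and independent of the $\zeta_t$. Let $\mathcal Q_T$ be the class of laws with these confounders for which Assumption~\ref{ass:nuisance} holds in the natural filtration and the pairs $(D_t,Y_{t+h})\in\{0,1\}\times\{-1,1\}$ are independent given the whole confounder path, with a law that depends only on $X_t$. The initial outcomes $Y_1,\dots,Y_h$ are set to zero. These laws satisfy Assumption~\ref{ass:density} for large $T$. Define
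\[
\Lambda_T=\sum_{j=1}^T(\beta_0^2+\dots+\beta_{j-1}^2)^{-r/2}.
\]
This bounds the expected number of later visits to a set, per unit of its volume.

\begin{theorem}\label{thm:lower}
Suppose that $\Lambda_T^{2s}=O(T^p)$. Then no estimator is oracle equivalent over $\mathcal Q_T$. Moreover, for some $c>0$,
\[
\liminf_{T\to\infty}\ \inf_{\bar\theta}\ \sup_{\mathcal Q_T}\Pr\left(|\bar\theta-\theta_T|\ge c\,(T\Lambda_T)^{-s/(2s+p)}\right)\ge\frac13,
\]
where the infimum is over all estimators $\bar\theta$.
\end{theorem}

Three cases are of particular interest.
\begin{enumerate}
\item[(i)] \emph{One autoregression.} For $r=1$ and $\beta_j=\rho^j$ with $\rho=1-T^{-\gamma}$, we have $\beta_0^2+\dots+\beta_{j-1}^2\asymp\min(j,T^\gamma)$ and hence $\Lambda_T\asymp T^{1-\gamma/2}$. The exact unit root gives the same order as $\gamma=1$. The hypothesis of the theorem becomes $s\le p/(2-\gamma)$, and the lower bound is of order $T^{-(4-\gamma)s/(4s+2p)}$.
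\item[(ii)] \emph{Two or more random walks.} For $r\ge2$ and $\beta_j=1$, we have $\Lambda_T=O(\log T)$. The hypothesis holds for every finite $s$, and the error is at least of order $(T\log T)^{-s/(2s+p)}$. Uniform $\sqrt T$-consistency is impossible.
\item[(iii)] \emph{Long memory.} Let $r=1$ and let $Z_t$ be fractionally integrated of order $d_0\in(0,1)$, so that $\beta_j\asymp(j+1)^{d_0-1}$. Put $\gamma=\max(2d_0-1,0)<1$. Then $\Lambda_T=T^{1-\gamma/2+o(1)}$, and Gaussian tail bounds give $\E N_T^\circ\le\E N_T\le T^{\gamma/2+o(1)}$. By Theorems~\ref{thm:general} and~\ref{thm:lower}, $\hat\theta$ is oracle equivalent over $\mathcal Q_T$ if $s>p/(2-\gamma)$, and no estimator is uniformly $\sqrt T$-consistent if $s<p/(2-\gamma)$. For $d_0\le1/2$, the threshold for estimating $\theta_T$ is the same as with independent data.
\end{enumerate}

\subsection{The product rate condition}
For a function $\phi$ on $\mathcal X$, let $\norm\phi_T^2$ be the integral of $\phi^2$ with respect to the average of the marginal laws of $X_1,\dots,X_T$. This is at most the supremum over $t$ of the squared $L_2$-norms, in terms of which Ballinari and Wehrli (2024) state their rate condition.

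\begin{theorem}\label{thm:product}
Let $r=1$ and $\beta_j=1$ for all $j$. There is $c>0$ such that, for all large $T$ and any estimators $(\bar e,\bar\mu)$, some law in $\mathcal Q_T$ gives probability at least $1/2$ to the event
\[
\norm{\bar e-e_0}_T\ge c\,T^{-s_e/(4s_e+2p)}\quad\text{and}\quad
\norm{\bar\mu-\mu_0(1,\cdot)}_T\ge c\,T^{-s_\mu/(4s_\mu+2p)}.
\]
\end{theorem}

Both exponents are smaller than $1/4$, so the product of the errors is of larger order than $T^{-1/2}$. At a unit root with $s>p$, the oracle can therefore be matched uniformly although no learners meet the DML rate condition uniformly.

\section{Considerations on the practical implementation of the estimator}\label{sec:practice}
\subsection{Computation and tuning}
The function $\hat g_i$ can be stored as a sum of polynomials attached to dyadic cubes. Each observation changes one polynomial per level, so for fixed $p$ the procedure takes $O(T\log T)$ arithmetic operations. The sequences $b$, $\eta$, $n_0$, $j_0$ and $j_1$ were chosen so that one proof covers all smoothness levels. They are asymptotic devices and should not be read as recommendations for samples of macroeconomic size. We make no claim about finite-sample performance.

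\subsection{Choice of confounders}
Lagged variables are known one period ahead and have no density given $\F_{t-1}$. This is why Assumption~\ref{ass:density} allows $\ell>1$. Assumption~\ref{ass:nuisance} requires a bounded outcome regression, so a trending outcome has to enter through a transformation such as its change over the horizon. The persistent confounder itself enters in levels. Dynamics outside Assumption~\ref{ass:ar}, such as serially correlated innovations, are covered by Theorem~\ref{thm:general} as long as Assumptions~\ref{ass:nuisance} and~\ref{ass:density} hold, but the two counts must then be bounded separately.

\section{Comparison to local projections}\label{sec:lp}
\subsection{An illustrative example}
Let $p=1$, let $e_0$ and $m$ be H\"older functions with $e_0$ bounded away from zero and one, and consider
\begin{align*}
D_t\mid\G_t&\sim\mathrm{Ber}(e_0(X_t)),\qquad Y_t=m(D_t,X_t)+\varepsilon_t,\\
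X_{t+1}&=\rho X_t+c_1\{D_t-e_0(X_t)\}+c_2\varepsilon_t+\nu_{t+1},
\end{align*}
where $X_1=\nu_1$ and the $\varepsilon_t$ and $\nu_t$ are independent standard normal shocks. At $\rho=1$, policy surprises and outcome shocks shift the confounder permanently. For $B$ large enough, Assumptions~\ref{ass:density} and~\ref{ass:ar} hold with $\ell=1$ and $\gamma=1$ for all $\rho\in[0,1]$.

At $h=0$, Assumption~\ref{ass:nuisance} holds with $\mu_0=m$. At $h\ge1$, the Markov property shows that $\mu_0(d,x)$ is a Gaussian convolution of a bounded function, evaluated at $\rho x+c_1\{d-e_0(x)\}$. Assumption~\ref{ass:nuisance} then holds with $s_\mu=s_e$. If $e_0$ and $m$ have H\"older exponents above $1/2$, the interval~\eqref{eq:ci} is thus valid at each fixed horizon, uniformly over $\rho\in[0,1]$.

\subsection{Linear and nonlinear processes}
In a linear model, observations at one level of a confounder reveal its effect at every other level. A wide range of states is then no obstacle. Under a smoothness restriction alone, confounding can be removed only by comparing dates with nearby states, and persistence makes such pairs scarce. The expected number of pairs of dates that share a cube of side $w$ is at most $T\Lambda_Tw^p$. This is of order $T^2w^p$ under stationarity, $T^{3/2}w^p$ with one random walk, and $T(\log T)w^p$ with two. Theorem~\ref{thm:main} shows that the first loss can be offset by doubling the smoothness. Theorem~\ref{thm:lower} shows that no finite smoothness offsets the second.

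\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{ass:nuisance}--\ref{ass:ar}, condition~\eqref{eq:threshold} is necessary and sufficient for estimating the path-averaged IRF as well as the doubly robust oracle does. Semiparametric inference at the parametric rate thus survives one unit root, including feedback from treatments and outcomes, although the product rate condition does not. Over H\"older classes, it does not survive two unit roots. We have not determined the exact minimax rate below the threshold, for which Theorem~\ref{thm:lower} gives only a lower bound. Horizons that grow with the sample and continuous treatments are also left for future work.

\clearpage
\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Proofs}

We first collect standard facts about piecewise polynomials. Norms $\norm\cdot_m$ and inner products $\ip\cdot\cdot$ refer to Lebesgue measure on $I$. Put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$, and let $\W_j$ be the range of $Q_j$. The spaces $\W_j$ form an orthogonal decomposition of $L_2(I)$.

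By scaling, $|P_j(x,y)|\lesssim2^{jp}$, and $P_j(x,y)=0$ unless $x$ and $y$ share a dyadic cube of level $j$. Consequently $K(x,x)\lesssim J$, and for $u\in\W_j$ and $m\ge2$,
\begin{equation}\label{eq:facts}
\norm{Q_j(x,\cdot)}_1\lesssim1,\qquad\norm{Q_j(x,\cdot)}_2\lesssim2^{jp/2},\qquad\norm u_m\lesssim2^{jp(1/2-1/m)}\norm u_2.
\end{equation}
By Taylor's theorem, for $0<a\le p$,
\begin{equation}\label{eq:approx}
\norm{\phi-P_j\phi}_\infty+\norm{Q_j\phi}_\infty\lesssim2^{-ja}\norm\phi_{C^a}.
\end{equation}
Finally, $K=\sum_{j\le J}\lambda_jQ_j$ with $\lambda_j=\sum_{k=j}^J2^{-kp}\in[2^{-jp},2^{1-jp}]$. Therefore
\begin{equation}\label{eq:eigen}
\ip{K(\cdot,y)}u=\lambda_ju(y)\qquad\text{for }u\in\W_j,\ j\le J.
\end{equation}

The first lemma concerns a single group.

\begin{lemma}\label{lem:local}
Let $0<s_g\le p/2$, $s_g\le s_f\le p$ and $S=s_g+s_f>p/2$, and put $\epsilon=(\log T)^{-2}$. Let $(X_n,A_n,U_n^g,U_n^f)_{n\le T}$ be adapted to a filtration $(\Hc_n)$, with $X_n\in I$ and $A_n\in\{0,1\}$. Suppose the following for deterministic functions $\pi$, $g$ and $f$.
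\begin{enumerate}
\item Given $\Hc_{n-1}$, $X_n$ has a density $q_n$ with $\norm{q_n-1}_{C^{2p}}\le\epsilon$.
\item Given $\Hc_{n-1}$ and $X_n$, the means of $A_n$, $U_n^g$ and $U_n^f$ are $\pi$, $\pi g$ and $\pi f$, evaluated at $X_n$. The conditional absolute moments of $U_n^g$ and $U_n^f$ of each order are bounded by a constant.
\item $\norm g_{C^{s_g}}+\norm f_{C^{s_f}}\lesssim1$, $1/B\le\pi\le1$, and $\norm{\pi/\bar\pi-1}_{C^{s_g}}\le\epsilon$ for $\bar\pi=\pi(0)$.
\end{enumerate}
Define $v_i$ and $\hat f$ as in Procedure~\ref{proc} for a group of size $n$, and let $R_n(u)=\sum_{i\le n}v_iu(X_i)$. There is $\kappa\in(0,1/4)$, depending only on $(p,s_g,s_f)$, with the following property. For each $\delta>0$ and all large $T$, with probability at least $1-T^{-2}$ and simultaneously for all $n\le T$,
\[
|R_n(f-\hat f)|\le\begin{cases}T^\delta n^{1-S/p}&\text{if }S\le p,\\ T^\delta(T^{-\kappa}+1\{n<n_0\})&\text{if }S>p.\end{cases}
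\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix $m\ge2$ and $\sigma\in(0,s_g)$. Constants may depend on both. Write $\mn V=(\E|V|^m)^{1/m}$ for a random variable $V$, and put
\[
\Delta_n=\hat g_n-g,\qquad\xi_n=\pi q_n/\bar\pi-1,\qquad M=\max_{0\le n\le T}\sup_{x\in I}\mn{\Delta_n(x)}.
\]
Induction on $n$ shows that $\norm{\hat g_n}_\infty$ has moments of all orders, so $M<\infty$. Also $\norm{\xi_n}_\infty\lesssim\epsilon$.

\medskip\noindent\emph{Step 1: a recursion for each level.} For bounded $u$, the first two hypotheses give
\begin{equation}\label{eq:drift}
v_nu(X_n)=-\bar\pi\ip{\Delta_{n-1}}{(1+\xi_n)u}+d_n(u),
\end{equation}
where $d_n(u)$ is a martingale difference with
\begin{equation}\label{eq:dmoments}
\E[d_n(u)^2\mid\Hc_{n-1}]\lesssim\int u^2(1+\Delta_{n-1}^2),\qquad\mn{d_n(u)}\lesssim(1+M)\norm u_m.
\end{equation}
Let $u\in\W_j$ with $j\le J$, and put $\varrho=\eta\lambda_j\bar\pi\asymp\eta2^{-jp}$. By \eqref{eq:eigen}, $\ip{\Delta_n}u=\ip{\Delta_{n-1}}u+\eta\lambda_jv_nu(X_n)$. Inserting \eqref{eq:drift} and iterating gives
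\[
\ip{\Delta_n}u=-(1-\varrho)^n\ip gu-\sum_{i\le n}\varrho(1-\varrho)^{n-i}\ip{\Delta_{i-1}}{\xi_iu}+\frac1{\bar\pi}\sum_{i\le n}\varrho(1-\varrho)^{n-i}d_i(u).
\]
Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_i$ satisfy
\[
\E\Big|\sum_id_i\Big|^m\lesssim\E\Big(\sum_i\E[d_i^2\mid\Hc_{i-1}]\Big)^{m/2}+\sum_i\E|d_i|^m.
\]
Together with \eqref{eq:dmoments} and Minkowski's inequality, it bounds the norm $\mn\cdot$ of the last sum in the recursion by a multiple of
\[
(1+M)\big(\varrho^{1/2}\norm u_2+\varrho^{1-1/m}\norm u_m\big)\lesssim(1+M)\varrho^{1/2}\norm u_2.
\]
Here we used \eqref{eq:facts} and $\varrho2^{jp}\le1$. The weights $\varrho(1-\varrho)^{n-i}$ sum to at most one. Hence, for a constant $C$ and all $0\le n\le T$,
\begin{equation}\label{eq:basic}
\mn{\ip{\Delta_n}u}\le|\ip gu|+\max_{1\le i\le T}\mn{\ip{\Delta_{i-1}}{\xi_iu}}+C(1+M)\sqrt\eta\,2^{-jp/2}\norm u_2.
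\end{equation}
This also holds for $j>J$, because then $\ip{\Delta_n}u=-\ip gu$.

\medskip\noindent\emph{Step 2: pointwise moments.} We have
\[
\Delta_n(x)=\sum_{j\le J}\ip{\Delta_n}{Q_j(x,\cdot)}-(g-P_Jg)(x).
\]
Minkowski's inequality gives $\mn{\ip{\Delta_{i-1}}{\xi_iu}}\lesssim\epsilon M\norm u_1$. Apply \eqref{eq:basic} to $u=Q_j(x,\cdot)$ and sum over $j$, using \eqref{eq:facts} and \eqref{eq:approx}. This yields
\[
M\lesssim1+J\epsilon M+J\sqrt\eta\,(1+M).
\]
Since $J\epsilon\to0$, $J\sqrt\eta\to0$ and $M<\infty$, it follows that $M\lesssim1$.

\medskip\noindent\emph{Step 3: linear functionals of the iterate.} We claim that for all $j\ge0$, all deterministic $u\in\W_j$ and all $n\le T$,
\begin{equation}\label{eq:weak}
\mn{\ip{\Delta_n}u}\lesssim2^{-j\sigma}\norm u_2,\qquad\mn{\ip{\Delta_{n-1}}{\xi_nu}}\lesssim2^{-j\sigma}\norm u_2.
\end{equation}
The difficulty is that $\xi_n$ depends on the same history as $\Delta_{n-1}$. We deal with this by expanding $\xi_n$ in deterministic functions.

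First we show that for $\phi\in C^{s_g}$ and $u\in\W_j$,
\begin{equation}\label{eq:multiplier}
\sum_{k\ge0}2^{-k\sigma}\norm{Q_k(\phi u)}_2\lesssim\norm\phi_{C^{s_g}}2^{-j\sigma}\norm u_2.
\end{equation}
For $k\ge j$, use $\norm{Q_k(\phi u)}_2\le\norm\phi_\infty\norm u_2$. For $k<j$ and $u'\in\W_k$, orthogonality gives $\ip{\phi u}{u'}=\ip u{\phi u'-P_{j-1}(\phi u')}$. Rescale a cube of level $k$ to $I$. This does not increase the H\"older norm of $\phi$. The function $u'$ becomes a polynomial, whose H\"older norm is at most a constant times its $L_2$-norm. Applying \eqref{eq:approx} at level $j-1-k$ on each such cube and summing squares, we get
\[
\norm{\phi u'-P_{j-1}(\phi u')}_2\lesssim2^{-(j-k)s_g}\norm\phi_{C^{s_g}}\norm{u'}_2.
\]
Thus $\norm{Q_k(\phi u)}_2\lesssim2^{-(j-k)s_g}\norm\phi_{C^{s_g}}\norm u_2$ for $k<j$. Summing over $k$ proves \eqref{eq:multiplier}, since $0<\sigma<s_g$.

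Next, extend $q_n-1$ to a function of period two in each coordinate with $C^{2p}$-norm $O(\epsilon)$. This is possible by the extension theorem for Lipschitz domains (Stein, 1970, Chapter VI), followed by a smooth cutoff. The Fourier coefficient of the extension at frequency $k\in\mathbb Z^p$ is $O(\epsilon(1+|k|)^{-2p})$. The corresponding sine and cosine have $C^{s_g}$-norm $O((1+|k|)^{s_g})$. The products of these two bounds are summable, because $2p-s_g>p$. As $\xi_n=(\pi/\bar\pi-1)+(\pi/\bar\pi)(q_n-1)$, there are deterministic functions $\phi_l$ and random coefficients $a_{n,l}$ such that
\[
\xi_n=\sum_la_{n,l}\phi_l,\qquad|a_{n,l}|\le1,\qquad\sum_l\norm{\phi_l}_{C^{s_g}}\lesssim\epsilon.
\]

Let $M'$ be the supremum of $2^{j\sigma}\mn{\ip{\Delta_n}u}$ over $0\le n\le T$, $j\ge0$ and deterministic $u\in\W_j$ with $\norm u_2=1$. It is finite, by Step 2 for $j\le J$ and by \eqref{eq:approx} for $j>J$. The expansion of $\xi_n$ and \eqref{eq:multiplier} give, for $u\in\W_j$,
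\[
\mn{\ip{\Delta_{n-1}}{\xi_nu}}\le\sum_l\sum_{k\ge0}\mn{\ip{\Delta_{n-1}}{Q_k(\phi_lu)}}\lesssim\epsilon M'2^{-j\sigma}\norm u_2.
\]
Insert this into \eqref{eq:basic}. Since $\sigma<s_g\le p/2$ and $M\lesssim1$, we obtain $M'\lesssim1+\epsilon M'$. Hence $M'\lesssim1$, which proves \eqref{eq:weak}.

\medskip\noindent\emph{Step 4: cumulated residuals.} For $u\in\W_k$ with $k\le J$, \eqref{eq:eigen} gives the identity $R_n(u)=\ip{\hat g_n}u/(\eta\lambda_k)$. By \eqref{eq:weak} and \eqref{eq:approx},
\begin{equation}\label{eq:Rlow}
\mn{R_n(u)}\lesssim\eta^{-1}2^{k(p-\sigma)}\norm u_2.
\end{equation}
For $u=f-P_jf=\sum_{k>j}Q_kf$ we use \eqref{eq:drift} instead. By Rosenthal's inequality, the martingale part has norm $O(\sqrt n\,2^{-js_f})$. By \eqref{eq:weak}, each of the $n$ drift terms has norm $O(2^{-j(\sigma+s_f)})$. Therefore, for $j_-\in\{-1,j_0\}$ and $\max(j_-,0)\le j\le J$,
\begin{equation}\label{eq:Rsplit}
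\mn{R_n(f-P_{j_-}f)}\lesssim\eta^{-1}\sum_{j_-<k\le j}2^{k(p-\sigma-s_f)}+\sqrt n\,2^{-js_f}+n2^{-j(\sigma+s_f)}.
\end{equation}

If $S\le p$, take $j=\max\{j_-,\lceil p^{-1}\log_2n\rceil\}$. Since $\sigma\le p/2$, the right side of \eqref{eq:Rsplit} is $O(\eta^{-1}n^{1-(\sigma+s_f)/p})$. For $\sigma$ close enough to $s_g$, this is $O(T^{\delta/2}n^{1-S/p})$.

If $S>p$, fix $\sigma$ such that $\sigma+s_f>p$, and take $j=J$. Here $s_f>p/2\ge1/2$, so the last two terms of \eqref{eq:Rsplit} are bounded by a negative power of $T$. The first term is $O(\eta^{-1}2^{-j_-(\sigma+s_f-p)})$. For $j_-=-1$, the total is $O(\eta^{-1})$. For $j_-=j_0$, it is bounded by a negative power of $T$, because $2^{j_0}\asymp T^{1/(960p^2)}$.

\medskip\noindent\emph{Step 5: the estimate of $f$.} For $n<n_0$ we have $f-\hat f=f-P_{-1}f$, which Step 4 covers. For $n\ge n_0$,
\[
f-\hat f=(f-P_{j_0}f)+P_{j_0}(f-\check f),
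\]
and it remains to treat the second part.

A dyadic cube $C$ of level $j_1$ has volume at least $n_0^{-1/4}$. The compensator of $\sum_{i\le n_0}1\{X_i\in C\}A_i$ is therefore at least $n_0^{3/4}/(2B)$. The martingale part of this sum has norm $O(\sqrt{n_0})$ for every $m$, and so does the martingale $\sum_{i\le n_0}1\{X_i\in C\}(U_i^f-A_if(X_i))$. By Markov's inequality with $m$ large, both are at most $n_0^{5/8}$ in absolute value for all $C$, except on an event of probability $O(T^{-3})$. Since $s_f\ge S/2>1/4$, outside that event
\[
\norm{\check f-f}_\infty\lesssim n_0^{-1/8}+2^{-j_1/4}\lesssim2^{-j_1/4}.
\]
Let $u$ run through the union of orthonormal bases of $\W_0,\dots,\W_{j_0}$, which has $O(2^{j_0p})$ elements. By the Cauchy--Schwarz inequality and \eqref{eq:Rlow},
\begin{gather*}
|R_n(P_{j_0}(f-\check f))|\le\norm{f-\check f}_2\,\Gamma_n,\qquad\Gamma_n=\Big(\sum_uR_n(u)^2\Big)^{1/2},\\
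\mn{\Gamma_n}\lesssim\eta^{-1}2^{3j_0p/2}\le\eta^{-1}2^{3j_1/16}.
\end{gather*}
The first inequality holds pathwise, so no independence between $\check f$ and $R_n$ is needed. The product of the bounds on $\norm{f-\check f}_2$ and $\mn{\Gamma_n}$ is $O(\eta^{-1}2^{-j_1/16})$, which is bounded by a negative power of $T$.

Choose $\kappa\in(0,1/4)$ such that all the negative powers of $T$ obtained above are $O(T^{-\kappa})$. They depend neither on $m$ nor on $\delta$. By Markov's inequality, each of the $O(T)$ variables $\Gamma_n$ and $|R_n(f-P_{j_-}f)|$ exceeds $T^{\delta/4}$ times its norm with probability at most $T^{-m\delta/4}$. A union bound with $m$ large completes the proof.
\end{proof}

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{ass:nuisance} hold, and run step 1(a) of Procedure~\ref{proc} with $g$ equal to either nuisance function. Let $\Delta_{(t)}=\hat g_{i-1}(X_i)-g(X_i)$ be the prediction error at date $t$, where $t$ is observation $i$ of its group. Then $\Delta_{(t)}$ is $\G_t$-measurable and
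\[
\E\sum_{t\le T}\Delta_{(t)}^2\lesssim(\log T)^3\,\E N_T+T(\log T)^{-2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Measurability follows from the spacing of the dates in a group. On the range of $P_J$, the norm $\norm u_K^2=\sum_{j\le J}\lambda_j^{-1}\norm{Q_ju}_2^2$ has reproducing kernel $K$. For a given group, let $\bar g$ be the value of $g$ at the lower corner of the cell. Then $\norm{\hat g_0-\bar g}_K^2\lesssim1$. By H\"older continuity, $|g-\bar g|\le1/\log T$ on the cell for large $T$. The update at date $t$ changes $\norm{\hat g-\bar g}_K^2$ by
\[
2\eta v_i\{\Delta_{(t)}+g(X_i)-\bar g\}+\eta^2K(X_i,X_i)v_i^2.
\]
We have $\E[v_i\mid\G_t]=-\pi(X_t)\Delta_{(t)}$ and $\E[v_i^2\mid\G_t]\lesssim1+\Delta_{(t)}^2$. Since $\eta J\lesssim(\log T)^{-2}$, the conditional mean of the change is at most
\[
-\frac{\eta}{2B}\Delta_{(t)}^2+C\eta(\log T)^{-2}
\]
for large $T$. Squared norms are nonnegative, so the changes summed over all dates are at least $-CN_T$. Take expectations and divide by $\eta$.
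\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
It suffices to treat one arm. Its oracle score is $U_t^fg(X_t)+f(X_t)\{U_t^g-A_tg(X_t)\}$. The feasible scores minus the oracle scores sum to
\begin{equation}\label{eq:decomposition}
\underbrace{\sum_{t\le T}\Delta_{(t)}\{U_t^f-A_tf(X_t)\}}_{=\Sigma_1}\ -\ \underbrace{\sum_{\text{groups}}R_n(f-\hat f)}_{=\Sigma_2},
\end{equation}
where $n$ is the size of the group.

\medskip\noindent\emph{Term $\Sigma_1$.} By \eqref{eq:moment}, the summand at $t$ has mean zero given $\G_t$. It is $\F_{t+h}$-measurable, so summands more than $h$ periods apart are uncorrelated. Lemma~\ref{lem:energy} gives
\[
(\E\Sigma_1^2)^{1/2}\lesssim\{(\log T)^3\E N_T\}^{1/2}+\sqrt T/\log T.
\]
If $\E N_T\le T^{3/4}$, this is $o(\sqrt T)$. Otherwise the first term is $O(T^{-1/4}\E N_T)$, which is $O(Ta_T)$ because $\kappa<1/4$.

\medskip\noindent\emph{Term $\Sigma_2$.} Put $s_g=\min(s_e,s_\mu,p/2)$ and $s_f=\min\{\max(s_e,s_\mu),p\}$. Then $S=s_g+s_f$ equals $s$ if $s\le p$, and exceeds $p$ if $s>p$.

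Fix a residue and a cell $C$. For dates $t$ with that residue, let $\mathcal A_t=\F_{t-\ell}\vee\sigma(1\{X_t\in C\})$. These $\sigma$-fields increase, and the observation at $t$ is measurable with respect to the next one. Let $t_n$ be the $n$th such date $t\le T$ with $X_t\in C\subseteq\mathcal U_t$, and put $t_n=\infty$ if there is none. Each $t_n$ is a stopping time for $(\mathcal A_t)$. We take $\mathcal A_\infty$ to contain the whole process.

If $t_n<\infty$, let the $n$th local observation be the rescaled observation at $t_n$. If $t_n=\infty$, generate it from auxiliary independent randomness: draw $X_n$ uniformly on $I$, draw $A_n\sim\mathrm{Ber}(\pi(X_n))$, and set $U_n^g=(\pi g)(X_n)$ and $U_n^f=(\pi f)(X_n)$. Let $\Hc_{n-1}$ be generated by $\mathcal A_{t_n}$ and the auxiliary randomness of the first $n-1$ steps. The local sequence is adapted to $(\Hc_n)$.

We now check the hypotheses of Lemma~\ref{lem:local}. On $\{t_n=t\}$, the conditional density of the $n$th local confounder is $q_t$ restricted to $C$, normalized and rescaled. By Assumption~\ref{ass:density}, it is within $O(b(\log T)^B)$ of one in $C^{2p}$. The conditional means and moments follow from Assumption~\ref{ass:nuisance}, since $\mathcal A_t\vee\sigma(X_t)\subseteq\G_t$. As $s_g\le s_e$, rescaling gives $\norm{\pi/\bar\pi-1}_{C^{s_g}}\lesssim b^{\min(s_g,1)}$. Every positive power of $b$ decays faster than every power of $1/\log T$, so the hypotheses hold for large $T$. They continue to hold conditionally on $\{t_1<\infty\}$, which belongs to $\Hc_0$.

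The probability that the bound of Lemma~\ref{lem:local} fails for some group with $t_1<\infty$ is therefore at most
\[
T^{-2}\sum_{\text{groups}}\Pr(t_1<\infty)\le1/T.
\]
With probability at least $1-B/T$, we have $X_t\in\mathcal U_t$ for all $t\le T$. On that event, each local sequence begins with the actual observations of its group. The bound of Lemma~\ref{lem:local} is simultaneous in $n$, so it applies at the random group size.

If $s>p$, summing over groups gives $|\Sigma_2|\le T^\delta(T^{-\kappa}N_T+N_T^\circ)$. If $s\le p$, we use that the group sizes add up to $T$, and concavity gives $|\Sigma_2|\le T^\delta N_T^{s/p}T^{1-s/p}$. Markov's inequality for $N_T$ and $N_T^\circ$ yields $\Sigma_2=O_p(T^{1+\delta}a_T)$. Dividing \eqref{eq:decomposition} by $T$ proves the theorem.
\end{proof}

\begin{lemma}\label{lem:counts}
Under Assumption~\ref{ass:ar}, $\E N_T\le T^{\gamma/2+o(1)}$ and $\E N_T^\circ\lesssim T^{0.49}$.
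\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:counts}]
Put $L=\lceil(\log T)^{2/3}\rceil$. The $\zeta_t$ are conditionally sub-Gaussian martingale differences. Hence $Z_t=\sum_{j\le t}\rho^{t-j}\zeta_j$ is sub-Gaussian for $t\le T$, with variance proxy $O(\min\{T,(1-\rho)^{-1}\})$. The event
\[
\mathcal E=\Big\{\max_{t\le T}|\zeta_t|\le L/2,\ \ \max_{t\le T}|Z_t|\le L\min\{T,(1-\rho)^{-1}\}^{1/2}\Big\}
\]
thus has probability $1-O(T^{-2})$. Since $b^{-p}=T^{o(1)}$ and $N_T\le T$, the first claim follows. If $1-\rho>T^{-3/4}$, the same argument gives $\E N_T^\circ\le\E N_T\le T^{3/8+o(1)}$.

Now let $1-\rho\le T^{-3/4}$ and put $H=\lceil T^{1/5}\rceil$. For large $T$, the drift satisfies $(1-\rho)|Z_t|\le1/H$ whenever $|Z_t|\le3L\sqrt T$. Fix a residue and a cell whose center has first coordinate $z$ with $|z|\le2L\sqrt T$. No other cell is visited on $\mathcal E$. We use two estimates, each conditional on the past at a stopping time $t$ for $(\G_t)$.

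\medskip\noindent\emph{Attempts.} Suppose that $|Z_t-z|\le L$. Choose $i\in\{L+1,\dots,L+h+\ell\}$ such that $t+i$ has the fixed residue. Call the attempt successful if $X_{t+i}$ lies in the cell. Take equally spaced points $z_0=Z_t,z_1,\dots,z_i=z$. Success occurs if $|Z_{t+j}-z_j|\le1/4$ for $j<i$ and the last step lands in the cell. Each of these steps requires an innovation in $[-2,2]$. By the third part of Assumption~\ref{ass:ar}, the probability of success is at least
\[
\varpi=(2B)^{-L-h-\ell}b^p=T^{-o(1)}.
\]
On $\mathcal E$, every attempt completed by time $T$ ends with $|Z_{t+i}-z|\le L^2$.

\medskip\noindent\emph{Returns.} Suppose that $0\le Z_t-z\le L^2$ and $t+H\le T$. The opposite sign is symmetric. Let $S_i=\zeta_{t+1}+\dots+\zeta_{t+i}$, and let $\nu$ be the first $i$ with $S_i\le-L^2-1$. On $\mathcal E\cap\{\nu\le H\}$, the total drift is at most one, so the process crosses $z$ within $H$ steps. At the crossing it is within distance $L$ of $z$.

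Put $S^*=S_{\min(\nu,H)}$. We have $\E S^*=0$ and $S^*\ge-L^2-1-\max_{i\le H}|\zeta_{t+i}|$, so $\E|S^*|\lesssim L^2$. Rosenthal's inequality gives $\E(S^*)^4\lesssim H^2$. The conditional variances of the innovations are bounded below by the third part of Assumption~\ref{ass:ar}. By optional stopping and H\"older's inequality,
\[
H\Pr(\nu>H)\lesssim\E(S^*)^2\le(\E|S^*|)^{2/3}\{\E(S^*)^4\}^{1/3}\lesssim L^{4/3}H^{2/3}.
\]
So $\Pr(\nu>H)\le T^{-1/15+o(1)}$.

\medskip
Starting at the first date of the group, alternate $k=\lceil4n_0/\varpi\rceil=T^{1/30+o(1)}$ attempts and returns. If every return takes at most $H$ steps, all of them together take at most $k(H+L+h+\ell)\le T^{1/4}$ periods. Consider a group whose first date is at most $T-T^{1/4}$. The probability that $\mathcal E$ holds and some return takes longer than $H$ steps is at most $kT^{-1/15+o(1)}=T^{-1/30+o(1)}$. The probability that all $k$ attempts are made and fewer than $n_0$ succeed is at most $\Pr(\mathrm{Bin}(k,\varpi)<n_0)$, which is $O(1/n_0)$ by Chebyshev's inequality.

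There are $T^{1/2+o(1)}$ groups to consider, and at most $T^{1/4}+1$ groups have a later first date. Hence
\[
\E N_T^\circ\le T^{1/2-1/30+o(1)}+T^{1/4}+O(1)\lesssim T^{0.49}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $p/(2-\gamma)<s\le p$, Lemma~\ref{lem:counts} gives $a_T\le T^{-(1-\gamma/2)s/p+o(1)}$, and $(1-\gamma/2)s/p>1/2$. If $s>p$, it gives $a_T\lesssim T^{-1/2-\kappa+o(1)}+T^{-0.51}$. In both cases, part 1 follows from Theorem~\ref{thm:general} with $\delta$ small.

For parts 2 and 3, take $\mathcal Q_T$ as in case (i) of Section~\ref{sec:lower}. Since $B\ge20+2p$, we have $\mathcal Q_T\subseteq\mathcal P_T(\gamma)$ for large $T$. Theorem~\ref{thm:lower}, proved below, applies when $s\le p/(2-\gamma)$. Its exponent $(4-\gamma)s/(4s+2p)$ is smaller than $1/2$ exactly when $s<p/(2-\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inference}]
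For $t\le i\le t+h$, let $d_{t,i}=\E[\psi_t\mid\F_i]-\E[\psi_t\mid\F_{i-1}]$, and set $d_{t,i}=0$ otherwise. Since $\E[\psi_t\mid\F_{t-1}]=0$, we have $\psi_t=\sum_id_{t,i}$. The variables $M_i=\sum_{t\le T}d_{t,i}$, $i\le T+h$, are martingale differences with bounded moments of every order. By Theorem~\ref{thm:main},
\[
\sqrt T(\hat\theta-\theta_T)=G_T+o_p(1),\qquad G_T=T^{-1/2}\sum_iM_i.
\]

Expand $\sum_{|t-t'|\le h}\psi_t\psi_{t'}$ into products $d_{t,i}d_{t',i'}$. Those with $i=i'$ add up to $\sum_iM_i^2$. The others, grouped by $\max(i,i')$, are martingale differences with bounded variance, so their sum is $O_p(\sqrt T)$. Likewise, $\sum_i(M_i^2-\E[M_i^2\mid\F_{i-1}])=O_p(\sqrt T)$.

For large $T$, truncation does not increase the error of $\hat\omega_t$. Lemmas~\ref{lem:energy} and~\ref{lem:counts} therefore give
\[
\E\sum_{t\le T}(\hat\psi_t-\psi_t)^2\lesssim(\log T)\{(\log T)^3\E N_T+T(\log T)^{-2}\}=o(T).
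\]
By the Cauchy--Schwarz inequality, $\widehat V$ is then within $o_p(1)$ of $T^{-1}\sum_i\E[M_i^2\mid\F_{i-1}]$, and also of
\[
V_T=\frac1{3T}\sum_i\big(M_i^2+2\E[M_i^2\mid\F_{i-1}]\big)=O_p(1).
\]
If $\widehat V$ has a positive constant limit, asymptotic normality follows from the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Its Lindeberg condition holds because fourth moments are bounded.

For \eqref{eq:ci}, we use the inequality $\exp(x-x^2/6)\le1+x+x^2/3$ of Delyon (2009). It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$. Applying it successively to $x=\lambda M_i/\sqrt T$ gives $\E\exp(\lambda G_T-\lambda^2V_T/2)\le1$ for every real $\lambda$. Integrating over $\lambda\sim\mathcal N(0,1/c)$ yields
\[
\E\left[\sqrt{\frac c{V_T+c}}\exp\left(\frac{G_T^2}{2(V_T+c)}\right)\right]\le1.
\]
Replacing $(G_T,V_T)$ by $(\sqrt T(\hat\theta-\theta_T),\widehat V)$ multiplies the variable in brackets by $1+o_p(1)$. By Markov's inequality, the resulting variable exceeds $1/\alpha$ with probability at most $\alpha+o(1)$. Rearranging gives \eqref{eq:ci}.
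\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $w$ be the largest reciprocal of an integer that does not exceed $c_1(T\Lambda_T)^{-1/(2s+p)}$, where $c_1$ is a small constant. Then $w\to0$. The hypothesis $\Lambda_T^{2s}=O(T^p)$ implies that, for $c_1$ small enough,
\begin{equation}\label{eq:w}
w^p\Lambda_T\le1/64,\qquad T\Lambda_Tw^{2s+p}\le c_1^{2s+p},\qquad w^s\gtrsim T^{-1/2}.
\end{equation}

\medskip\noindent\emph{Two mixtures.} Partition $\mathcal X$ into cubes of side $w$. On each cube, let $\chi$ be a rescaled copy of a fixed smooth function with values in $[0,1]$ that vanishes near the boundary and equals one on the concentric cube of half the side. Let $\lambda(x)$ be constant on each cube, with independent symmetric signs as values. Put $a=c_2w^{s_e}$, $a'=c_2w^{s_\mu}$ and $\bar d=2d-1$. We specify the density of $(D_t,Y_{t+h})$ given $X_t=x$, relative to the uniform law on $\{0,1\}\times\{-1,1\}$, in two ways:
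\begin{align*}
p_0&=(1+a\lambda\chi\bar d)(1+a'\lambda\chi y),\\
p_1&=\begin{cases}(1+a\lambda\chi\bar d)(1+aa'\chi^2\bar dy)&\text{if }a\ge a',\\ 1+a'\lambda\chi y+aa'\chi^2\bar dy&\text{if }a<a'.\end{cases}
\end{align*}
The propensity score is $(1+a\lambda\chi)/2$ or $1/2$. The outcome regression is $a'\lambda\chi$, $aa'\chi^2\bar d$, or their sum. For $c_2$ small, every choice of signs therefore gives laws in $\mathcal Q_T$, and both densities are at least $1/2$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data after averaging over the signs.

Under $p_0$ we have $\theta_T=0$. Under $p_1$ we have
\[
\theta_T=\vartheta:=\frac{2aa'}T\sum_{t\le T}\chi(X_t)^2,
\]
which depends only on the confounders. Given the past, the probability that $\chi(X_t)=1$ is at least $2^{-p}-o(1)$, uniformly. The martingale law of large numbers gives $\vartheta\ge2^{-p}c_2^2w^s$ with probability tending to one.

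\medskip\noindent\emph{The mixtures are close.} Given the confounders, both mixtures are products over cubes. In a cube with a single observation, both have density $1+aa'\chi^2\bar dy$.

In a cube with $n\ge2$ observations, expand each product of $n$ densities into at most $4^n$ terms. Terms with an odd power of $\lambda$ vanish on averaging. The constant term and the terms that involve only the larger amplitude ($a$ in case of a tie) are the same under $p_0$ and $p_1$. Every other surviving term contains the smaller amplitude and at least one further amplitude factor, so it is at most $aa'$ in absolute value. The two mixed densities thus differ by at most $2\cdot4^naa'$, and each is at least $2^{-n}$. Their squared Hellinger distance is at most $4\cdot32^n(aa')^2$.

Given the confounders up to $t$, the density of $X_{t+j}$ is at most $(\beta_0^2+\dots+\beta_{j-1}^2)^{-r/2}$. By successive conditioning, the expected number of $n$-tuples of dates $t_1<\dots<t_n$ whose confounders share a cube is at most $T(w^p\Lambda_T)^{n-1}$. The squared Hellinger distance is subadditive over products. By \eqref{eq:w}, that between $\mathbb P_0$ and $\mathbb P_1$ is at most
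\[
4(aa')^2\,T\sum_{n\ge2}32^n(w^p\Lambda_T)^{n-1}\le8192\,c_2^4\,T\Lambda_Tw^{2s+p}\le8192\,c_2^4\,c_1^{2s+p}.
\]
For $c_1$ small, the total variation distance is therefore at most $1/4$.

\medskip\noindent\emph{The risk bound.} For any estimator $\bar\theta$, it follows that
\[
\mathbb P_0(|\bar\theta|\ge\vartheta/2)+\mathbb P_1(|\bar\theta-\vartheta|\ge\vartheta/2)\ge3/4.
\]
One of the two probabilities is at least $3/8$. With the lower bound on $\vartheta$, this proves the second assertion of the theorem.

\medskip\noindent\emph{Oracle equivalence.} Let $G=T^{-1}\sum_t2(2D_t-1)Y_{t+h}$. Under both $p_0$ and $p_1$, the summand of $G$ has conditional mean $2aa'\chi(X_t)^2$ given the confounders and the signs. It differs from the oracle score $\tau(X_t)+\psi_t$ by $O(a+a')=o(1)$, uniformly. These differences are conditionally independent across $t$. Hence
\[
G-\tilde\theta=\vartheta-\theta_T+o_p(T^{-1/2}).
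\]
If $\bar\theta$ were oracle equivalent, the observable quantity $G-\bar\theta$ would equal $\vartheta+o_p(T^{-1/2})$ under $\mathbb P_0$ and $o_p(T^{-1/2})$ under $\mathbb P_1$. By \eqref{eq:w}, $\vartheta\gtrsim T^{-1/2}$ with probability tending to one. The event $\{G-\bar\theta>\vartheta/2\}$ would then have probability tending to one under $\mathbb P_0$ and to zero under $\mathbb P_1$. This contradicts the bound on the total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
We use the standard packing argument (Tsybakov, 2009, Chapter 2). Take $\chi$ as in the previous proof, now with $w\asymp T^{-1/(4s_e+2p)}$. Set $e_0=(1+c_3w^{s_e}\lambda\chi)/2$ on the region $|z|<\lfloor\sqrt T\rfloor$, and $e_0=1/2$ elsewhere. The region contains $k\asymp\sqrt T\,w^{-p}\asymp Tw^{2s_e}$ cubes. On it, the average marginal density of $X_t$ is at least a multiple of $T^{-1/2}$.

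By the Varshamov--Gilbert bound, there are at least $2^{k/8}$ sign vectors that differ pairwise in at least $k/8$ places. The corresponding propensity scores are separated by a multiple of $c_3w^{s_e}$ in $\norm\cdot_T$. Construct a family of outcome regressions that do not depend on $d$ in the same way, with $s_\mu$ in place of $s_e$. Let $D_t$ and $Y_{t+h}$ be independent given $X_t$.

For a fixed outcome regression, the Kullback--Leibler divergence between the laws generated by two of the propensity scores is $O(c_3^2Tw^{2s_e})=O(c_3^2k)$. Take $c_3$ small. Fano's inequality then shows that, under the uniform prior, any estimator misses $e_0$ by at least half the separation with probability at least $3/4$. The same holds for the outcome regression when the propensity score is fixed. Under the product of the two priors, both events occur with probability at least $1/2$. This must then be true for at least one of the laws.
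\end{proof}

\clearpage
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Ballinari, D., \& Wehrli, A. (2024). Semiparametric inference for impulse response functions using double/debiased machine learning. arXiv:2411.10009.
\item Birg\'e, L., \& Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23, 11--29.
\item Bojinov, I., \& Shephard, N. (2019). Time series experiments and causal estimands: Exact randomization tests and trading. \emph{Journal of the American Statistical Association}, 114, 1665--1682.
\item Chen, J., Gao, J., \& Li, D. (2012). Estimation in semi-parametric regression with non-stationary regressors. \emph{Bernoulli}, 18, 678--702.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
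\item Ciganovic, M., D'Amario, F., \& Tancioni, M. (2026). Double machine learning for time series. arXiv:2603.10999.
\item de la Pe\~na, V. H., Klass, M. J., \& Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 1902--1933.
\item Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electronic Journal of Probability}, 14, 752--779.
\item Dieuleveut, A., \& Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Annals of Statistics}, 44, 1363--1399.
\item Gon\c calves, S., Herrera, A. M., Kilian, L., Pesavento, E., \& Kelanemer Holban, I. (2026). Semiparametric local projections. arXiv:2606.13519.
\item Hall, P., \& Heyde, C. C. (1980). \emph{Martingale limit theory and its application}. Academic Press.
\item Jord\`a, \`O. (2005). Estimation and inference of impulse responses by local projections. \emph{American Economic Review}, 95, 161--182.
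\item Karlsen, H. A., Myklebust, T., \& Tj\o stheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Annals of Statistics}, 35, 252--299.
\item McClean, A., Balakrishnan, S., Kennedy, E. H., \& Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.
\item Montiel Olea, J. L., \& Plagborg-M\o ller, M. (2021). Local projection inference is simpler and more robust than you think. \emph{Econometrica}, 89, 1789--1823.
\item Newey, W. K., \& Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Phillips, P. C. B., \& Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{Journal of Econometrics}, 136, 115--130.
\item Polyak, B. T., \& Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 838--855.
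\item Rambachan, A., \& Shephard, N. (2021). When do common time series estimands have nonparametric causal meaning? Working paper, Harvard University.
\item Robins, J., Li, L., Tchetgen Tchetgen, E., \& van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and statistics: Essays in honor of David A. Freedman} (pp.\ 335--421). Institute of Mathematical Statistics.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., \& van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\item Stein, E. M. (1970). \emph{Singular integrals and differentiability properties of functions}. Princeton University Press.
\item Tsybakov, A. B. (2009). \emph{Introduction to nonparametric estimation}. Springer.
\item van der Laan, M. J., \& Lendle, S. D. (2014). Online targeted learning. Working paper, Division of Biostatistics, University of California, Berkeley.
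\item Wang, Q., \& Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. \emph{Econometrica}, 77, 1901--1948.
\item Yu, S., Chen, Y., Du, J.-H., \& Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.
\end{list}

\end{document}
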